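# The Worst-Case Cost of Price Impact in Learning to Bid for Financial Transmission Rights

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much profit a price-making bidder can guarantee in repeated auctions of financial transmission rights (FTRs) without knowing the network or the rival bids. Prices and revenues are bounded, positions in $M$ FTRs lie in a convex budget set, and the bidder can move each price by at most $\Delta$. Let $P$ be the average profit of a bilevel bidder who has the best fixed quantity limits and sees each auction in advance. If expected revenues are constant and unrelated to the auction data, a simple algorithm earns $g-O((\ln(M+N)/N)^{1/3})$ per auction over $N$ auctions, where $g(1+\ln(1+\Delta/g))=P$. The network and the rival bids may change arbitrarily. The level $g$ is optimal in the worst case over networks and position limits. Exceeding it by a constant takes exponentially many auctions in $M$, and is NP-hard even with complete information. For arbitrary bounded revenues, the same formula holds against the best fixed portfolio bought unconditionally, provided that bids at the price cap are filled.**

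***Index Terms*—Financial transmission rights, online learning, price maker, bilevel optimization, hardness of approximation.**

## I. Introduction

### A. Background

The independent system operator (ISO) clears all FTR bids together, subject to the limits of the network. A bid on one path therefore changes its own price and the prices of other paths. A large bidder who ignores this effect can bid away its entire margin.

The usual remedy is a bilevel program, whose input is the network and every rival bid. Chen *et al.* [1] point out that participants do not have this input, and propose learning from clearing results instead. Their analysis, however, assumes that the bidder cannot move prices. This paper asks how much of the bilevel profit can be learned when it can.

### B. Related Work

The bilevel model of FTR bidding is due to Li and Shahidehpour [2]. Similar models for energy markets have been treated by convex relaxation [3] and, on radial networks, by approximation algorithms [4]. These methods take the market data as input.

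Regret bounds for bidders who face exogenous prices are given in [1], [5], [6]. Price impact is covered by work on uniform-price auctions of a single commodity [7], [8], where no network couples different products. Roth *et al.* [9] solve Stackelberg problems from observed responses, under conditions that make the leader's objective concave in the follower's action. The profit considered here need not be concave.

Our analysis uses several known ideas. Uniform pricing rewards demand reduction [10], and Vickrey payoffs dominate payoffs at nodal prices [11]. The logarithm in our guarantee comes from the equal-revenue argument for single-price algorithms [12], [13]. Those papers are the closest in technique. They concern a seller who posts prices, for whom hardness results are also known [13], [14]. Running a bandit algorithm on a one-dimensional grid follows [15].

### C. Scope and Contributions

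Define

$$H_\Delta(g)=g\left(1+\ln\left(1+\frac{\Delta}{g}\right)\right),\qquad H_\Delta(0)=0,\qquad \psi_\Delta=H_\Delta^{-1}. \tag{1}$$

For bounded prices and revenues and a convex set of positions, the contributions are as follows.

1. An algorithm that sees only its awards, the clearing prices and the revenues earns $\psi_\Delta(P)$, up to a vanishing term and twice its error in forecasting expected revenues (Theorem 1). The vanishing term is logarithmic in $M$ and independent of the network. For $\Delta=0$, the guaranteed level is $P$ itself.
2. If bids at the price cap are filled, a variant needs no forecast. It gives the same guarantee against fixed unconditional purchases (Theorem 2).
3. On meshed networks with position limits, $\psi_\Delta(P)$ cannot be exceeded by a constant in subexponentially many auctions (Theorem 3). Doing so is NP-hard with complete information (Theorem 4). In this worst-case sense, knowing the network and all rival bids does not help a polynomial-time bidder.
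4. If revenues are correlated with the auction data, an arbitrarily small price impact can prevent learning any fixed fraction of the best limit-order profit in subexponentially many auctions (Theorem 5).

To our knowledge, Theorem 1 is the first profit guarantee for a learning price maker on general networks whose learning time is polylogarithmic in the number of products.

Section II gives the model, Section III the algorithm and Section IV the results. Section V evaluates the guarantee and Section VI concludes. All proofs are in the appendices.

## II. Problem Modelling

### A. Preliminary

Bid $j$ consists of a price $\beta_j$, a quantity $q_j$ and a path with shift-factor vector $G_j$. Let $F\ge0$ list the capacities available for auction, by line, direction and contingency. The ISO solves

$$\max_y\ \sum_j\beta_jy_j\quad\text{subject to}\quad\sum_jG_jy_j\le F,\quad 0\le y_j\le q_j. \tag{2}$$

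It selects an optimal solution and an optimal multiplier $\mu\ge0$ by an arbitrary tie rule. The clearing price of path $j$ is $\mu\cdot G_j$. By complementary slackness, a bid above its clearing price is filled, a bid below it is rejected, and a slack constraint has multiplier zero.

Our bidder trades $M$ FTRs. A *book* is a finite list of bids on them, with prices in $[-1,1]$. It is *admissible* if its vector of total quantities lies in a known closed convex set

$$\mathcal Q\subseteq\{Q\in\mathbb R^M_{\ge0}:\mathbf 1\cdot Q\le1\},\qquad 0\in\mathcal Q.$$

The budget is thus charged at the price cap, whereas [1] charges it at the bid price. The set $\mathcal Q$ may also impose position limits, or a limit on the conditional value at risk of $Q$ under given scenarios. We write $(b,Q)$ for the book with one bid $(b_i,Q_i)$ on each FTR $i$.

Let $\mathcal E_n$ denote the network, rival bids and tie rule of auction $n$. Let $\lambda_n\in[-1,1]^M$ be the unit revenues. The pair $(\mathcal E_n,\lambda_n)$ may depend arbitrarily on the past. Given the past, it is independent of the bidder's current random draw.

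After bidding, the bidder observes its award $x_n$, the prices $\pi_n$ of the $M$ FTRs, and $\lambda_n$. Its objective is

$$\Pi=\mathbb E\,\frac1N\sum_{n=1}^N(\lambda_n-\pi_n)\cdot x_n .$$

**Assumption 1.** *In each auction, every admissible book leads to prices in $[-1,1]^M$. The prices produced by any two admissible books differ by at most $\Delta$ in each coordinate.*

The second condition always holds with $\Delta=2$. A price taker has $\Delta=0$.

### B. Bilevel Optimization

Let $v_n=\mathbb E[\lambda_n\mid\text{past},\mathcal E_n]$. Let $P_n(Q)$ be the supremum of $(v_n-\pi)\cdot x$ over admissible books with total quantities at most $Q$, where $(x,\pi)$ is the book's outcome in $\mathcal E_n$. The main benchmark is

$$P=\sup_{Q\in\mathcal Q}\ \mathbb E\,\frac1N\sum_nP_n(Q). \tag{3}$$

Only the quantity limits are fixed. Within them, the benchmark solves a new bilevel problem in each auction with complete information. If the market does not change, $P$ is the ordinary bilevel optimum.

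When every book $(\mathbf 1,Q)$ with $Q\in\mathcal Q$ is filled, let $\pi_n(\mathbf 1,Q)$ be its clearing prices, and define

$$P^\circ=\sup_{Q\in\mathcal Q}\ \mathbb E\,\frac1N\sum_n\bigl(\lambda_n-\pi_n(\mathbf 1,Q)\bigr)\cdot Q. \tag{4}$$

Both benchmarks are evaluated on the auctions $\mathcal E_n$ that actually occur, at the prices their own bids would cause.

## III. Online Learning Approach for FTR Bidding

We first replace the profit by a concave function. In a given auction, let $W(b,Q)$ be the increase in the optimal value of (2) caused by adding the book $(b,Q)$.

**Lemma 1.** *(a) Suppose that $(b,Q)$ has outcome $(x,\pi)$, and put $m=(b-\pi)^+$. Then $(b-\pi)\cdot x=m\cdot Q$, and*

$$W(b,Q')\le W(b,Q)+m\cdot(Q'-Q)\quad\text{for all }Q'\ge0.$$

*(b) If any book has an outcome $(x,\pi)$ with $x\le Q$, then $(b-\pi)\cdot x\le W(b,Q)$ for every $b$.*

*Proof.* See Appendix A.

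Thus $W$ dominates the bilevel profit, and the published prices reveal a supergradient of it. The *throttled value bidding* (TVB) algorithm learns a portfolio with large $W$. It separately learns which fraction of that portfolio to request.

Fix an integer $K\ge2$ and scales $s_k=k/K$ for $k=0,\dots,K$. Put

$$\theta=\sqrt{\frac{\ln(K+1)}{N(K+1)}},\qquad \theta'=\frac12\sqrt{\frac{\ln(M+1)}{KN}},\qquad R(Q)=\sum_{i=0}^MQ_i\ln Q_i,$$

where $Q_0=1-\mathbf 1\cdot Q$. In auction $n$, TVB performs five steps.

1. *Prices.* Form a forecast $b_n\in[-1,1]^M$ of the revenues from the past. The default is their sample mean, with $b_1=0$.
2. *Portfolio.* Let $Q_n$ maximize $\theta'\sum_{t<n}\hat m_t\cdot Q-R(Q)$ over $\mathcal Q$.
3. *Scale.* Let $p_{n,k}\propto\exp(-\theta\sum_{t<n}\hat\ell_{t,k})$ be a probability vector. Draw $k_n$ from $\rho_{n,k}=(1-1/K)p_{n,k}+\mathbb 1\{k=K\}/K$.
4. *Bid.* Submit $(b_n,s_{k_n}Q_n)$.
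5. *Update.* Set

$$\hat\ell_{n,k}=\frac{2-(\lambda_n-\pi_n)\cdot x_n}{4}\,\frac{\mathbb 1\{k_n=k\}}{\rho_{n,k}},\qquad \hat m_n=(b_n-\pi_n)^+\,\frac{\mathbb 1\{k_n=K\}}{\rho_{n,K}}.$$

The *market-order variant* sets $b_n=\mathbf 1$ and replaces $(b_n-\pi_n)^+$ by $\lambda_n-\pi_n$. Neither version uses $\Delta$ or $P$.

Each auction costs $O(M+K)$ operations plus the convex program in Step 2. When $\mathcal Q$ imposes only the budget, that program has a closed-form solution computable in $O(M)$ operations.

## IV. Performance Assessment

### A. Performance of the TVB Algorithm

Define

$$e_N=\mathbb E\,\frac1N\sum_n\|b_n-v_n\|_\infty,\qquad \varepsilon_N=\frac6K+8\sqrt{\frac{(K+1)\ln(K+1)}N}+4\sqrt{\frac{K\ln(M+1)}N}.$$

For $N\ge\ln(M+N)$, taking $K$ of order $(N/\ln(M+N))^{1/3}$ gives $\varepsilon_N=O((\ln(M+N)/N)^{1/3})$.

**Theorem 1.** *Under Assumption 1, TVB satisfies*

$$\Pi\ge\psi_\Delta(P)-\varepsilon_N-2e_N.$$

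*If $v_n$ is a constant vector, possibly unknown, the sample-mean forecast gives $e_N\le1/N+2\sqrt{2\ln(2M)/N}$.*

*Proof.* See Appendix B.

The term $e_N$ includes any information about revenues that the auction data carry and the bidder lacks. The next theorem allows any amount of such information, with the benchmark (4).

**Theorem 2.** *Suppose that Assumption 1 holds and every book $(\mathbf 1,Q)$ with $Q\in\mathcal Q$ is filled. For arbitrary revenues in $[-1,1]^M$, the market-order variant satisfies*

$$\Pi\ge\psi_\Delta(P^\circ)-\varepsilon_N.$$

*Proof.* See Appendix B.

### B. Optimality of the Guarantee

Fix positive rationals $g,\Delta,\eta$ with

$$g+\Delta\le1,\qquad 6\eta\le H_\Delta(g)-g. \tag{5}$$

We say that $\mathcal Q$ consists of *group limits* if the FTRs are partitioned into groups, each with a cap on its total quantity, and the caps sum to one. A market is *static* if $\mathcal E_n$ and $\lambda_n$ are constant. All markets below use DC networks and point-to-point bids, and satisfy Assumption 1.

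#### 1) Number of Auctions

**Theorem 3.** *Let $M$ be a multiple of $\lceil2/\eta\rceil$. There are group limits such that, for every $N$ and every randomized bidding policy, some static market has*

$$P\ge P^\circ\ge H_\Delta(g)-6\eta\qquad\text{and}\qquad\Pi\le g+Ne^{-\eta^3M/6}.$$

*The policy may have unlimited computing power, and may know the revenues and the rivals' bid prices and quantities.*

*Proof.* See Appendix D.

The function $H_\Delta(g)-g$ is nondecreasing, so $\psi_\Delta$ is 1-Lipschitz. The market in Theorem 3 therefore has

$$\Pi\le\psi_\Delta(P^\circ)+6\eta+Ne^{-\eta^3M/6}.$$

Since $\eta$ can be arbitrarily small, this matches Theorems 1 and 2. At any fixed accuracy, $O(\ln M)$ auctions suffice to reach the level $\psi_\Delta$, while $e^{\Omega(M)}$ are needed to guarantee more.

#### 2) Computational Complexity

**Theorem 4.** *Given a single auction with group limits and complete information, it is NP-hard to distinguish $P\ge H_\Delta(g)-6\eta$ from $P\le g$. This holds for every tie rule.*

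*Proof.* See Appendix E.

It is therefore NP-hard to find a book earning $\psi_\Delta(P)+\epsilon$, for any fixed $\epsilon>0$ and rational $\Delta\in(0,1)$. Since $H_\Delta(g)/g\to\infty$ as $g\to0$, the bilevel problem is also NP-hard to approximate within any constant factor.

#### 3) Correlated Revenues

Theorem 1 competes with limit orders but depends on a forecast. Theorem 2 needs no forecast but competes only with unconditional purchases. No algorithm has both advantages.

**Theorem 5.** *Let $\Delta\in(0,1)$ be rational and let $M=16S+1$ for a positive integer $S$. There are group limits such that, for every $N$ and every randomized policy, some market with i.i.d. pairs $(\mathcal E_n,\lambda_n)$ has $\Pi\le Ne^{-S/128}$, while one fixed book earns $(1-\Delta)/4$ per auction in expectation.*

*Proof.* See Appendix F.

## V. Numerical Example

Consider one line of capacity 2 and one FTR with revenue 1. One rival bids price 1 for quantity 1.1, and another bids price 0.8 for quantity 2.

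A price taker sees the price 0.8, bids its value for the full unit budget, raises the price to 1 and earns nothing. Any scale $s<0.9$ earns $0.2s$, and $P=0.18$. Here throttling recovers essentially all of $P$.

The worst-case fraction depends only on $\Delta/P$. Table I evaluates it from (1).

TABLE I. GUARANTEED FRACTION OF THE BILEVEL PROFIT

| $\Delta/P$ | 0 | 0.1 | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| $\psi_\Delta(P)/P$ | 1 | 0.905 | 0.632 | 0.466 | 0.342 | 0.203 | 0.131 |

## VI. Conclusion

With bounded prices and revenues, convex position limits and forecastable expected revenues, a price-making FTR bidder can learn to earn $\psi_\Delta(P)$ from clearing results alone. In the worst case, neither a subexponential learning period nor polynomial-time use of complete information gives more, the latter unless $\mathrm P=\mathrm{NP}$.

We do not claim that the rate $N^{-1/3}$ is optimal. Budgets charged at the bid price, and risk measures used as the objective, are not covered.

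## Appendix A: Proof of Lemma 1

Let $V_0$ be the optimal value of (2) without our bidder, and let $j$ range over the rivals. Put

$$D(\mu)=\mu\cdot F+\sum_jq_j(\beta_j-\mu\cdot G_j)^+.$$

Linear programming duality gives

$$V_0+W(b,Q)=\min_{\mu\ge0}\Bigl[D(\mu)+\sum_iQ_i(b_i-\mu\cdot G_i)^+\Bigr].$$

(a) The clearing multiplier attains this minimum for $Q$ and is feasible for $Q'$. This proves the inequality. The identity is complementary slackness.

(b) Let $y$ be the rivals' awards and $\mu$ the multiplier in the given outcome. Complementary slackness gives

$$\mu\cdot F=\pi\cdot x+\sum_j(\mu\cdot G_j)y_j,\qquad q_j(\beta_j-\mu\cdot G_j)^+=(\beta_j-\mu\cdot G_j)y_j.$$

Hence $V_0\le D(\mu)=\pi\cdot x+\beta\cdot y$. The pair $(x,y)$ is also feasible with the book $(b,Q)$, so $V_0+W(b,Q)\ge b\cdot x+\beta\cdot y$. Subtracting proves the claim. ∎

## Appendix B: Proofs of Theorems 1 and 2

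We begin with Theorem 1. Write $W_n(Q)=W(b_n,Q)$ in auction $n$. Let $(x_{n,k},\pi_{n,k})$ be the outcome that $(b_n,s_kQ_n)$ would produce. Define

$$m_{n,k}=(b_n-\pi_{n,k})^+,\qquad d_k=\mathbb E\,\frac1N\sum_nm_{n,k}\cdot Q_n,\qquad g=\max_{0\le k\le K}s_kd_k\ge0.$$

*Step 1: the portfolio.* The function $R$ is 1-strongly convex for $\|\cdot\|_1$ and takes values in $[-\ln(M+1),0]$. The regularized-leader bound [16, Thm. 2.11] gives, for every sequence $\hat m_n$ and every $Q\in\mathcal Q$,

$$\sum_n\hat m_n\cdot(Q-Q_n)\le\frac{\ln(M+1)}{\theta'}+\theta'\sum_n\|\hat m_n\|_\infty^2.$$

Given the past and $(\mathcal E_n,\lambda_n)$, the mean of $\hat m_n$ is $m_{n,K}$. The mean of $\|\hat m_n\|_\infty^2$ is at most $4/\rho_{n,K}\le4K$.

By Lemma 1,

$$P_n(Q)-\|b_n-v_n\|_\infty\le W_n(Q)\le W_n(Q_n)+m_{n,K}\cdot(Q-Q_n).$$

Taking expectations and then the supremum over $Q$ yields

$$P\le\mathbb E\,\frac1N\sum_nW_n(Q_n)+e_N+4\sqrt{\frac{K\ln(M+1)}N}. \tag{6}$$

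*Step 2: some scale is profitable.* Lemma 1(a) gives

$$W_n(s_{k+1}Q_n)-W_n(s_kQ_n)\le m_{n,k}\cdot Q_n/K,$$

and $W_n(0)=0$. Assumption 1 gives $|d_k-d_K|\le\min\{\Delta,2\}$. Since $d_K\le g$, we have $d_k\le\min\{g+\Delta,\,g/s_k\}$ for $k\ge1$. Therefore

$$\mathbb E\,\frac1N\sum_nW_n(Q_n)\le\frac{d_0-d_K}K+\frac1K\sum_{k=1}^Kd_k\le\frac2K+\int_0^1\min\Bigl\{g+\Delta,\frac gs\Bigr\}ds=\frac2K+H_\Delta(g).$$

Combining this with (6), and using that $\psi_\Delta$ is increasing and 1-Lipschitz,

$$g\ge\psi_\Delta(P)-e_N-\frac2K-4\sqrt{\frac{K\ln(M+1)}N}. \tag{7}$$

*Step 3: learning the scale.* Let $r_{n,k}=(\lambda_n-\pi_{n,k})\cdot x_{n,k}\in[-2,2]$. The award $x_{n,k}$ is determined by the past and $\mathcal E_n$, so $\mathbb E[(\lambda_n-v_n)\cdot x_{n,k}]=0$. Lemma 1(a) then gives

$$\mathbb E\,\frac1N\sum_nr_{n,k}\ge s_kd_k-e_N. \tag{8}$$

For nonnegative losses and every $k$, exponential weights satisfy [17, proof of Thm. 3.1]

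$$\sum_n\bigl(p_n\cdot\hat\ell_n-\hat\ell_{n,k}\bigr)\le\frac{\ln(K+1)}\theta+\frac\theta2\sum_{n,k'}p_{n,k'}\hat\ell_{n,k'}^{\,2}.$$

The estimate $\hat\ell_{n,k}$ is conditionally unbiased for $(2-r_{n,k})/4\in[0,1]$. Since $\rho_n\ge p_n/2$, the last sum has expectation at most $2N(K+1)$. Drawing from $\rho_n$ instead of $p_n$ adds at most $1/K$ to each expected loss. Multiplying by $4/N$ and using (8),

$$\Pi\ge g-e_N-\frac4K-8\sqrt{\frac{(K+1)\ln(K+1)}N}.$$

Together with (7), this is the claimed bound.

If $v_n=v$ for all $n$, each coordinate of $\lambda_n-v$ is a martingale difference in an interval of length 2. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\|b_n-v\|_\infty\le\sqrt{2\ln(2M)/(n-1)}$ for $n\ge2$. Summing proves the bound on $e_N$.

*Theorem 2.* Redefine

$$W_n(Q)=W(\mathbf 1,Q)+(\lambda_n-\mathbf 1)\cdot Q,\qquad m_{n,k}=\lambda_n-\pi_{n,k}.$$

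Prices are at most 1, so Lemma 1(a) shows that $m_{n,k}$ is a supergradient of $W_n$ at $s_kQ_n$. Lemma 1(b) gives $(\lambda_n-\pi_n(\mathbf 1,Q))\cdot Q\le W_n(Q)$. All bids are filled, so $r_{n,k}=s_km_{n,k}\cdot Q_n$. Steps 1–3 now apply with $P^\circ$ in place of $P$ and zero in place of $e_N$. ∎

## Appendix C: A Family of Hard Auctions

We first show that DC networks can realize arbitrary linear constraints.

**Lemma 2.** *Let $\Gamma$ be a rational $I\times J$ matrix, let $f\ge0$ be a rational vector, and fix a bound on the total quantity bid. One can construct in polynomial time a DC network with $J$ paths whose auction constraints are positive multiples of the rows of $\Gamma y\le f$, together with constraints that never bind.*

*Proof.* Take core buses $0,\dots,I$, and let $c^0$ be the uniform probability vector on them. For each column $j$, let $z^j$ have sum zero and satisfy $z^j_r-z^j_0=\Gamma_{rj}$ for $r\ge1$. Choose a rational $\delta>0$ such that every $c^j=c^0+\delta z^j$ is positive.

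Add terminal buses $t=0,\dots,J$. Join terminal $t$ to core bus $r$ with susceptance $c^t_r/(J+1)$. Join distinct core buses $r,r'$ with susceptance

$$B_{rr'}=1-\frac1{J+1}\sum_tc^t_rc^t_{r'}>0.$$

Eliminating the voltage angle of terminal $t$ (Kron reduction) adds susceptance $c^t_rc^t_{r'}/(J+1)$ between $r$ and $r'$. It also distributes that terminal's injection over the core in the proportions $c^t$. The reduced network is therefore a complete graph with unit susceptances.

Path $j$ runs from terminal $j$ to terminal 0. One unit on it injects $\delta z^j$ into the core and produces the angles $\delta z^j/(I+1)$. Its flow from core bus $r$ to core bus 0 is $B_{r0}\delta\Gamma_{rj}/(I+1)$.

Give that direction the available capacity $B_{r0}\delta f_r/(I+1)$. Give every other line and direction a capacity above the total quantity bid. Shift factors have magnitude at most one, so these other constraints never bind. ∎

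Rescaling a constraint does not change clearing prices. We may therefore describe an auction directly by its constraints.

*Construction.* Assume (5), and put $a=g+\Delta$ and $H=H_\Delta(g)$. Choose a rational $p\in[H-6\eta,H-5\eta]$, so that $g\le p<a$, and put $c=a-p$.

Take rationals $g=u_1<\dots<u_L=a$ with gaps at most $\eta$. Define $w_l=g/u_l-g/u_{l+1}$ for $l<L$, and $w_L=g/a$. Then

$$\sum_{l'\ge l}w_{l'}=\frac g{u_l},\qquad\sum_lu_lw_l=g+g\sum_{l\ge2}\frac{u_l-u_{l-1}}{u_l}\ge H-\eta>p+3\eta. \tag{9}$$

The first inequality holds because the Riemann sum is within $\eta/g$ of $\int_g^a du/u$.

Let $\mathcal Q$ consist of group limits. Let $A_{rt}\in\mathbb R^M_{\ge0}$ be finitely many rational vectors with $\sum_r\max_tA_{rt,i}\le1$ for each $i$. Define

$$\kappa(x)=\sum_r\max_tA_{rt}\cdot x,\qquad\text{so that}\quad\kappa(x)\le\mathbf 1\cdot x\ \text{ for }x\ge0.$$

All revenues are zero, and our FTRs are counterflow rights bought at negative prices. Rival $y_l$ bids price $u_l$ for quantity $w_l$, except that $y_1$ has quantity 3. Rival $z_r$ bids price 0 for quantity 2. The constraints are

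$$\sum_ly_l\le\mathbf 1\cdot x+\eta, \tag{10}$$

$$\sum_lu_ly_l+c\sum_rz_r\le a\,\mathbf 1\cdot x+3\eta, \tag{11}$$

$$A_{rt}\cdot x\le z_r\quad\text{for all }r,t. \tag{12}$$

**Lemma 3.** *The following hold for every admissible book and every tie rule.*

*(a) All $M$ prices lie in $[-a,-g]$. Hence Assumption 1 holds, and bids at price 1 are filled.*

*(b) If the award satisfies $\kappa(x)\le\eta$, the profit is at most $g$.*

*(c) If $x^*\in\mathcal Q$ and $\kappa(x^*)=1$, the book $(\mathbf 1,x^*)$ earns at least $p$.*

*Proof.* Let $\mu_1,\mu_2,\nu_{rt}$ be the multipliers of (10)–(12). Then

$$-\pi_i=\mu_1+a\mu_2-\sum_{r,t}\nu_{rt}A_{rt,i}.$$

If $z_r<2$, its clearing price $c\mu_2-\sum_t\nu_{rt}$ is nonnegative. If $z_r=2$, its constraints in (12) are slack. In both cases $\sum_t\nu_{rt}\le c\mu_2$, so

$$\mu_1+p\mu_2\le-\pi_i\le\mu_1+a\mu_2. \tag{13}$$

Rival $y_1$ is never filled, so

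$$\mu_1+g\mu_2\ge g. \tag{14}$$

(a) Inequalities (13) and (14) give $-\pi_i\ge g$.

Some $y_l$ is positive. Otherwise, setting $z_r=\max_tA_{rt}\cdot x$ and $y_1=\eta$ would be feasible and would improve the objective. For this $l$ we have $\mu_1+u_l\mu_2\le u_l$. Thus $\mu_2\le1$ and $-\pi_i\le u_l(1-\mu_2)+a\mu_2\le a$.

(b) Lowering each $z_r$ to $\max_tA_{rt}\cdot x$ gives another optimal solution. By (10), the left side of (11) is then at most $a\,\mathbf 1\cdot x+2\eta$. Hence $\mu_2=0$, and by (13) the profit is $\mu_1\,\mathbf 1\cdot x$.

If $\mu_1=g$, the profit is at most $g$. If $\mu_1>g$, then (10) is tight and only rivals with $u_l\ge\mu_1$ are served. By (9), $\mathbf 1\cdot x\le\sum_ly_l\le g/\mu_1$, so the profit is again at most $g$.

(c) The award is $x^*$, and $\mathbf 1\cdot x^*=1$. Constraints (11) and (12) give $\sum_lu_ly_l\le p+3\eta$.

Suppose that $\mu_2<1$. Then (14) gives $\mu_1>0$, so $\sum_ly_l=1+\eta$ and hence $y_1\ge w_1>0$. The unit surplus $u_l(1-\mu_2)-\mu_1$ is nonnegative for $l=1$ and strictly increasing in $l$. Thus $y_l=w_l$ for all $l\ge2$, which contradicts (9).

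Therefore $\mu_2=1$, and (13) gives $-\pi_i\ge p$ for every $i$. ∎

## Appendix D: Proof of Theorem 3

Split the FTRs into $S$ groups of size $\lceil2/\eta\rceil$, each with limit $1/S$. Then $S\ge\eta M/3$. Let $\sigma$ contain one FTR from each group, chosen independently and uniformly.

Use Appendix C with the single vector $A=\mathbf 1_\sigma$, so that $\kappa_\sigma(x)=\sum_{i\in\sigma}x_i$. Lemma 3(c) with $x^*=\mathbf 1_\sigma/S$ gives $P\ge P^\circ\ge H-6\eta$.

For fixed $x\in\mathcal Q$, the value $\kappa_\sigma(x)$ is a sum of $S$ independent terms in $[0,1/S]$, with total mean at most $\eta/2$. Hoeffding's inequality gives

$$\Pr\{\kappa_\sigma(x)>\eta\}\le e^{-\eta^2S/2}\le e^{-\eta^3M/6}. \tag{15}$$

Define a reference auction by deleting (11), (12) and the rivals $z_r$, and fix any tie rule for it. This auction does not depend on $\sigma$.

Suppose that a book's reference award has $\kappa_\sigma(x)\le\eta$. Extend the reference solution by $z=\kappa_\sigma(x)$ and zero multipliers for (11) and (12). The extension is feasible and satisfies complementary slackness, so it is optimal. Let the ISO select it in this case, and break ties arbitrarily otherwise.

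Fix the policy's random seed and run it on the reference auction. Its $N$ awards do not depend on $\sigma$. By (15), they all satisfy $\kappa_\sigma\le\eta$, except with probability at most $Ne^{-\eta^3M/6}$.

When they do, the true and reference runs coincide by induction on $n$, and each profit is at most $g$ by Lemma 3(b). In all cases, each profit is at most 1. Averaging over the seed and $\sigma$ shows that some fixed $\sigma$ satisfies the stated bound. ∎

## Appendix E: Proof of Theorem 4

A Label Cover instance is a bipartite multigraph $(U,V,E)$ without isolated vertices, together with an alphabet and a set of accepted label pairs for each edge. The PCP theorem and parallel repetition [18], [19] give the following. For every $\eta>0$, there is a constant alphabet size for which it is NP-hard to distinguish two cases:

- some labelling satisfies every edge;
- every labelling satisfies at most $\eta|E|$ edges.

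Create an FTR $(u,\alpha)$ for each $u\in U$ and label $\alpha$. The FTRs of $u$ form a group with limit $\omega_u=\deg(u)/|E|$. For $r\in V$ and a label $t$, define

$$A_{rt,(u,\alpha)}=\frac{\#\{\text{edges between }u\text{ and }r\text{ that accept }(\alpha,t)\}}{\deg(u)}.$$

Then $\sum_r\max_tA_{rt,(u,\alpha)}\le1$, so Appendix C yields an auction in polynomial time.

Given $x\in\mathcal Q$, assign label $\alpha$ to $u$ with probability $x_{(u,\alpha)}/\omega_u$, and leave $u$ unlabelled with the remaining probability. Then $\kappa(x)$ is exactly the maximum, over labellings of $V$, of the expected fraction of satisfied edges.

In the first case, put quantity $\omega_u$ on the correct label of each $u$. This gives $\kappa=1$, so $P\ge H-6\eta$ by Lemma 3(c). In the second case, $\kappa\le\eta$ throughout $\mathcal Q$. Every award lies in $\mathcal Q$, so $P\le g$ by Lemma 3(b). ∎

## Appendix F: Proof of Theorem 5

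Take $S$ groups of 16 FTRs with revenue zero, each group with limit $1/(2S)$. Draw $\sigma$ as in Appendix D. Add FTR 0, with limit $1/2$, and one rival $y$ who bids price $\Delta$ for quantity 1. By Lemma 2, we may impose the single constraint

$$\kappa_\sigma(x)+x_0/8+y\le f.$$

Each auction is independently good or bad, with equal probability. In a good auction, $f=3$ and FTR 0 has revenue 1. In a bad auction, $f=11/8$ and FTR 0 has revenue $-1$.

The constraint is slack when $y=0$, so every optimum has $y>0$. The multiplier, and hence all prices, therefore lie in $[0,\Delta]$.

Consider the book that bids price 1 for quantity $1/(2S)$ on each FTR in $\sigma$, and price $\Delta/16$ for quantity $1/2$ on FTR 0. In a good auction, it is filled at price zero and earns $1/2$.

In a bad auction, its bids on $\sigma$ are filled, which forces $y<1$. The multiplier is then $\Delta$, so FTR 0 clears at $\Delta/8$ and that bid is rejected. The book earns $-\Delta/2$. Its mean profit is thus $(1-\Delta)/4$.

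Define the reference outcome by filling exactly the bids with positive prices, at clearing price zero. It is optimal whenever it is feasible, and we let the ISO select it in that case. It is feasible in both states if $\kappa_\sigma(x)\le1/8$.

Run the policy against reference outcomes, with the same seed and states. Each award is independent of the current state, so the expected profit is zero. This run does not depend on $\sigma$.

By the first bound in (15) with $\eta=1/8$, the true run differs from it with probability at most $Ne^{-S/128}$. True profits are at most $1/2$ and reference profits are at least $-1/2$. Averaging over $\sigma$ shows that $\Pi\le Ne^{-S/128}$ for some $\sigma$. ∎
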